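\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\D}{\mathcal{D}}
\newcommand{\LE}{\mathrm{LE}}
\newcommand{\NLE}{\mathrm{NLE}}
\newcommand{\Same}{\mathit{Same}}
\newcommand{\Keep}{\mathit{Keep}}
\newcommand{\Flip}{\mathit{Flip}}
\newcommand{\true}{\textsc{true}}
\newcommand{\false}{\textsc{false}}
\newcommand{\FOtwo}{\ensuremath{\mathrm{FO}^2}}

\title{A Short Proof of the Size Bound for\\
First-Order Progression of Acyclic Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Progressing a knowledge base through an action means forgetting the old values
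of the fluents, which first-order logic cannot always express. It can for
acyclic action theories. In these, non-local effects have no cyclic
dependencies, and every effect condition and initial axiom refers to at most one
atom of a non-local-effect fluent, outside its inner quantifiers. Cla{\ss}en and
Liu showed that such fluents can be forgotten within size $O(2^d(n+m))$, where
$d$ is the depth of the dependencies and $n,m$ are the sizes of the knowledge
base and of the successor state axioms. In this paper, we give a shorter,
self-contained proof. We write the result down directly, and verify it by
choosing the old state that differs least from the new one. The hidden constant
depends only on the maximal arity of fluents and actions. The same formula shows
that acyclic progression preserves the two-variable fragment and universal
theories with constants.
\end{abstract}

\section{Introduction}

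An agent with incomplete knowledge of its world has to bring its knowledge base
(KB) up to date whenever it acts. In the Situation Calculus
\citep{MH69,Reiter01}, this update is called \emph{progression}. \citet{LR97}
showed that it can always be written in second-order (SO) logic, but not always
in first-order (FO) logic. It is FO for local-effect and normal action theories
\citep{LL09}, and for acyclic ones \citep{LC24}. Recently, \citet{CL26} bounded
the size of the progression for these classes, and showed that it stays inside
two decidable fragments of FO logic.

Their central result, Theorem~13, is the bound $O(2^d(n+m))$ for forgetting the
non-local-effect fluents of an acyclic theory. The proof follows the elimination
procedure of \citet{LC24}. One fluent is removed by a version of Ackermann's
Lemma, the resulting formulas are rewritten so that the lemma applies to the
next fluent, and so on. To bound the outcome, it introduces an auxiliary
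``condition size'', estimates the effect of four rewriting operations on it, and
combines the estimates in a recurrence over the dependency graph.

We prove the theorem without any of these tools. The idea is to ask whether an
atom has \emph{changed}, instead of asking for its old value. An unchanged atom
satisfies its frame conditions automatically, so in looking for an old state that
explains a given new one, it never helps to change an atom unless we must. This
greedy choice is FO definable when dependencies are acyclic. The result of
forgetting then just says that every atom can either keep its value or flip it.
Two short checks show that this is correct, which also reproves FO definability,
and the size bound is a doubling argument.

Sec.~\ref{sec:prelim} fixes notation. The new proof is in Sec.~\ref{sec:ac} and
uses nothing from Secs.~\ref{sec:le} and~\ref{sec:nr}, which treat local-effect
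and normal theories along known lines so that all three bounds are covered. As in
the earlier proof, the restrictions on effect conditions concern all fluents,
local-effect ones included; we show in Sec.~\ref{sec:ac} that these cannot be
left unrestricted. Closure of the two-variable fragment (Sec.~\ref{sec:fo2}) and of
universal theories with constants (Sec.~\ref{sec:utc}) is then read off the
formulas. Sec.~\ref{sec:related} discusses related work.

\section{Preliminaries}
\label{sec:prelim}

We use FO logic with equality. A quantifier followed by a dot has maximal scope,
and free variables of axioms are universally quantified. We write
$\phi(\mu/\mu')$ for $\phi$ with all occurrences of $\mu$ replaced by $\mu'$.

\subsection{Situation Calculus}

A \emph{basic action theory} (BAT) $\D$ \citep{Reiter01} consists of foundational
axioms, precondition axioms, unique names axioms $\D_{una}$ for actions, a finite
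initial KB $\D_{S_0}$ that speaks only about the situation $S_0$, and a set
$\D_{ss}$ with one successor state axiom (SSA)
\[
F(\vec x,\mathit{do}(a,s))\equiv
\gamma_F^+(\vec x,a,s)\lor\neg\gamma_F^-(\vec x,a,s)\land F(\vec x,s)
\]
for each of the finitely many fluents $F$, all of which are relational. The
\emph{effect conditions} $\gamma^\pm_F$ speak only about $s$, and it is part of
the definition that $\D\models\neg(\gamma_F^+\land\gamma_F^-)$.

Fix an executable ground action $\alpha$ and let $S_\alpha=\mathit{do}(\alpha,S_0)$.
All equivalences below are relative to $\D_{una}$. We abbreviate the new value
$F(\vec x,S_\alpha)$ by $F(\vec x)$, and replace the old value $F(\vec x,S_0)$ by
$P_F(\vec x)$, where $P_F$ is a fresh \emph{lifting predicate}. From now on,
$\gamma_F^\pm$ means $\gamma_F^\pm(\vec x,\alpha,S_0)$ in this notation, with
action terms removed by $\D_{una}$ as usual. Let $T$ be the conjunction of
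$\D_{S_0}$ and the instantiated SSAs
\begin{equation}
\label{eq:ssa}
F(\vec x)\equiv\gamma_F^+\lor\neg\gamma_F^-\land P_F(\vec x).
\end{equation}
This is the theory $(\D_{S_0}\cup\D_{ss}[\alpha,S_0])\uparrow S_0$ of \citet{CL26}.

The relative satisfiability theorem \citep{PR99} says that, whatever the initial
KB, $\D$ is satisfiable if $\D_{una}\cup\D_{S_0}$ is. Applying it with
$\exists\vec x(\gamma_F^+\land\gamma_F^-)$ added to the KB shows that
$\gamma_F^+$ and $\gamma_F^-$ exclude each other in every model of
$\D_{una}\cup\D_{S_0}$.

\subsection{Progression and Forgetting}

The result of \emph{forgetting} predicates $\vec P$ in a sentence $\phi$ is
$\exists\vec P.\,\phi$ \citep{LR94}. A \emph{progression} of $\D_{S_0}$ wrt
$\alpha$ is a theory about $S_\alpha$ that is equivalent to the result of
forgetting all lifting predicates in $T$ \citep{LR97,VL13}.

The action has \emph{local effects} on $F$ if $\gamma_F^+$ and $\gamma_F^-$ are
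disjunctions of formulas $\vec x=\vec t\land\phi$, where $\vec t$ consists of
arguments of $\alpha$. The ground atoms $F(\vec t)$ that arise in this way form
the \emph{characteristic set} $\Omega$. Let $\LE$ be the set of these fluents and
$\NLE$ the set of all others. An \emph{NLE atom} is an atom $P_G(\vec t)$ with
$G\in\NLE$, and $\exists\vec P_\NLE.\,T$ is the result of forgetting all such
$P_G$.

\section{Size Complexity of Progression}

The size $|\phi|$ counts atoms, quantifiers and the connectives $\land,\lor,\neg$;
other connectives are abbreviations.\footnote{\citet{CL26} do not count leading
universal quantifiers. Our bounds hold under either convention. The leading
quantifiers of the input end up below $\land$, $\lor$ and $\forall$ only, so they
can be moved to the front again. In Sec.~\ref{sec:fo2} there are at most two per
sentence.} Throughout, $n=|\D_{S_0}|$, $m=|\D_{ss}|$, and $c$ is the number of
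atoms in $\Omega$. Constants hidden by $O(\cdot)$ depend only on the maximal arity
of fluent and action symbols, so the vocabulary need not be fixed. In
particular, $|T|=O(n+m)$, there are at most $m$ fluents, and each fluent has
$O(1)$ atoms in $\Omega$.

\subsection{BAT-LE}
\label{sec:le}

Local-effect fluents are forgotten by trying every set of changes.

\begin{lemma}
\label{lem:le}
Let $\Theta$ be an FO sentence without NLE atoms that is equivalent to
$\exists\vec P_\NLE.\,T$. For $X\subseteq\Omega$, obtain $\Theta_X$ by replacing
each atom $P_F(\vec u)$ with $F\in\LE$ by
$\bigl(F(\vec u)\equiv\bigwedge_{F(\vec t)\in X}\vec u\neq\vec t\,\bigr)$. Then
$\bigvee_{X\subseteq\Omega}\Theta_X$ is a progression, of size $O(2^c|\Theta|)$.
\end{lemma}

\begin{proof}
If $\Theta_X$ holds, the substituted formulas define predicates $P_F$ that
satisfy $\Theta$. Conversely, a model of $\Theta$ expands to a model of $T$, so by
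\eqref{eq:ssa} a fluent in $\LE$ changes only at instances in $\Omega$. Let $X$
consist of those that do change. Then each atom is equivalent to its replacement,
and $\Theta_X$ holds. There are $2^c$ disjuncts, and each replacement has size
$O(1)$.
\end{proof}

A BAT is \emph{BAT-LE} wrt $\alpha$ if $\NLE$ is empty. Taking $\Theta=T$ then
gives a progression of size $O(2^c(n+m))$.

\subsection{BAT-NR}
\label{sec:nr}

A sentence is \emph{semi-definitional} wrt $P$ if it does not mention $P$, or has
the form $P(\vec x)\supset\psi(\vec x)$ or $\psi(\vec x)\supset P(\vec x)$ with no
$P$ in $\psi$. A BAT is \emph{BAT-NR} wrt $\alpha$ if no effect condition contains
an NLE atom and each sentence of $\D_{S_0}$ is semi-definitional wrt $P_G$ for all
$G\in\NLE$. Thus an axiom of $T$ has at most one NLE atom, or is an
\emph{inclusion} $p\supset q$ between two NLE atoms with the same variables.

\begin{theorem}
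\label{thm:nr}
If $\D$ is BAT-NR wrt $\alpha$, then $\exists\vec P_\NLE.\,T$ is equivalent to an FO
sentence of size $O((n+m)^2)$, and there is an FO progression of size
$O(2^c(n+m)^2)$.
\end{theorem}

\begin{proof}
Let $T_0$ collect the axioms without NLE atoms. In every other axiom, call the
free variables $x_1,\dots,x_k$ and add all variants obtained by permuting them.
This costs a constant factor. For an NLE atom $p$ whose arguments are such a
permutation, let $\chi_p$ be the conjunction of the axioms whose only NLE atom is
$p$. Write $p\le q$ if a possibly empty chain of inclusions leads from $p$ to $q$,
and put
\[
\Theta=T_0\land\bigwedge_{p\le q}\forall\vec x.\;
\chi_p(p/\false)\lor\chi_q(q/\true).
\]
In a model of $T$, $p$ is false or $q$ is true, so $\Theta$ holds. Given a model of
$\Theta$, make $q$ true exactly when $\chi_p(p/\false)$ fails for some $p\le q$. By
symmetry, this is consistent across permuted atoms. The inclusions hold by
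transitivity. If $q$ is false, $\chi_q$ holds because $q\le q$; if $q$ is true, it
holds by $\Theta$. There are $O(m)$ atoms $p$, so each $\chi_p$ is copied $O(m)$
times. Lemma~\ref{lem:le} gives the second bound.
\end{proof}

\subsection{BAT-AC}
\label{sec:ac}

The \emph{dependency graph} has an edge $F\to G$ if $F\in\NLE$ and $P_G$ occurs in
$\gamma_F^+$ or $\gamma_F^-$. Its \emph{depth} $d$ is the length of a longest path.
Call $\phi(\vec x)$ \emph{simple} if it contains at most one NLE atom
$P_G(\vec t)$, where $\vec t$ consists of ground terms and variables from $\vec x$.
The atom may occur repeatedly, but not in the scope of a quantifier of $\phi$.

\begin{definition}
\label{def:ac}
$\D$ is \emph{BAT-AC} wrt $\alpha$ if the dependency graph is acyclic, all effect
conditions are simple, and each sentence of $\D_{S_0}$ is the universal closure of
a simple formula.
\end{definition}

This covers the theories treated by \citet{CL26}. Their initial axioms are
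semi-definitional and mention at most one NLE fluent. Their effect conditions are
in the ``good form''
$[\psi\lor P_G(\vec t)]\land[\psi'\lor\neg P_G(\vec t)]\land\psi''$, with no NLE
atoms in $\psi,\psi',\psi''$. Both shapes are simple.\footnote{The definitions of
BAT-NR and BAT-AC in \citet{CL26} could be read as leaving the effect conditions
of LE fluents unrestricted. The proofs there treat these conditions as free of NLE
atoms, which Def.~\ref{def:ac} includes as a special case. On the unrestricted
reading the theorems would be false. Let $\alpha$ erase a unary fluent $G$, and
let it make an initially false nullary fluent $H$ true iff $P_G$ is a proper
2-colouring of a rigid graph. When $H$ is true and $G$ empty, the progression
says that the graph is 2-colourable, which no FO sentence does.}

\begin{theorem}
\label{thm:ac}
If $\D$ is BAT-AC wrt $\alpha$, then $\exists\vec P_\NLE.\,T$ is equivalent to an FO
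sentence of size $O(2^d(n+m))$.
\end{theorem}

\begin{proof}
Write $\Same_F(\vec x)$ for $P_F(\vec x)\equiv F(\vec x)$. Since $\gamma_F^+$ and
$\gamma_F^-$ exclude each other, \eqref{eq:ssa} says that $F(\vec x)$ is true if
$\gamma_F^+$ holds, false if $\gamma_F^-$ holds, and unchanged otherwise. We may
therefore replace it by
\begin{align}
&\gamma_F^+\supset F(\vec x),
&&\gamma_F^-\supset\neg F(\vec x),\label{eq:effect}\\
&\Same_F(\vec x)\lor\bigl(F(\vec x)\supset\gamma_F^+\bigr),
&&\Same_F(\vec x)\lor\bigl(\neg F(\vec x)\supset\gamma_F^-\bigr).\label{eq:frame}
\end{align}
Now $T$ is a conjunction of \emph{rules} $\forall\vec x.\,g\lor\phi$ with simple
$\phi$, of total size $O(n+m)$. In the two rules \eqref{eq:frame} of a fluent
$F\in\NLE$, we take $g=\Same_F(\vec x)$ and say that $F$ \emph{guards} them. In all
other rules, $g=\false$ and $\phi$ is the whole formula. The \emph{target} of a rule
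is the fluent $G$ of the NLE atom $P_G(\vec t)$ in $\phi$. If there is none, the
target is a dummy nullary fluent, which we add to $\NLE$ and which occurs in no
axiom. The \emph{level} of a fluent is the length of a longest path ending in it,
and the dummy has level $d+1$. So a fluent guards at most two rules, and their
targets have a higher level than it has.

\smallskip\noindent\emph{The formula.}
For $G\in\NLE$ and fresh variables $\vec y$, define by recursion on the level
\begin{equation}
\label{eq:keepflip}
\begin{aligned}
\Keep_G(\vec y)&=\bigwedge\forall\vec x.\;
  \vec y\neq\vec t\,\lor\,\hat g\,\lor\,\phi\bigl(P_G(\vec t)/G(\vec t)\bigr),\\
\Flip_G(\vec y)&=\bigwedge\forall\vec x.\;
  \vec y\neq\vec t\,\lor\,\hat g\,\lor\,\phi\bigl(P_G(\vec t)/\neg G(\vec t)\bigr).
\end{aligned}
\end{equation}
The conjunctions range over the rules with target $G$, and $\hat g$ is $g$ with
$\Keep_F$ in place of $\Same_F$. These formulas contain no NLE atoms. We show that
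$\exists\vec P_\NLE.\,T$ is equivalent to
\[
\Theta=\bigwedge_{G\in\NLE}\forall\vec y.\;\Keep_G(\vec y)\lor\Flip_G(\vec y).
\]
Both directions use the following observation.
\begin{itemize}
\item[$(*)$] The copy of $\phi$ in $\Keep_G$ agrees with $\phi$ when
$\Same_G(\vec t)$ holds, and the copy in $\Flip_G$ agrees with $\phi$ when it fails.
\end{itemize}

\noindent\emph{From $T$ to $\Theta$.}
In a model of $T$, we claim that $\Same_G(\vec y)$ implies $\Keep_G(\vec y)$, and
$\neg\Same_G(\vec y)$ implies $\Flip_G(\vec y)$. By induction on the level, $g$
implies $\hat g$ in each rule with target $G$. Hence $\hat g\lor\phi$ holds for all
$\vec x$, and $(*)$ gives the claim. So $\Theta$ holds.

\smallskip\noindent\emph{From $\Theta$ to $T$.}
In a model of $\Theta$, let $P_G(\vec y)$ agree with $G(\vec y)$ exactly where
$\Keep_G(\vec y)$ holds. Then $\Same_G$ and $\Keep_G$ coincide, and so do $g$ and
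$\hat g$. Take a rule with target $G$ and values for $\vec x$. If $\Same_G(\vec t)$
holds, so does $\Keep_G(\vec t)$. If not, $\Flip_G(\vec t)$ holds by $\Theta$. In
either case, the conjunct belonging to this rule gives $g\lor\phi$ by $(*)$. So $T$
holds.

\smallskip\noindent\emph{Size.}
Let $s_j$ be the total size of the formulas $\Keep_G$ with $G$ of level less than
$j$. Each rule has one target, and each fluent guards at most two rules. Hence
\eqref{eq:keepflip} gives $s_0=0$ and $s_{j+1}\le 2s_j+O(n+m)$. As $\Flip_G$ is at
most twice as large as $\Keep_G$, we get $|\Theta|=O(s_{d+2})=O(2^d(n+m))$.
\end{proof}

The two directions also justify the description given in the introduction. An atom
for which $\Keep_G$ fails changes in every solution $\vec P_\NLE$ of $T$, and the
solution we chose changes no other atom. Together with Lemma~\ref{lem:le}, the
theorem gives:

\begin{corollary}
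\label{cor:ac}
If $\D$ is BAT-AC wrt $\alpha$, it has an FO progression of size $O(2^{c+d}(n+m))$.
\end{corollary}

\section{The Two-Variable Fragment}
\label{sec:fo2}

Sentences of \FOtwo{} use only the variables $x$ and $y$. We allow equality and
constants, but no other function symbols, and fluents have at most two object
arguments. Entailment in \FOtwo{} is decidable \citep{GKV97}.

\begin{theorem}
\label{thm:fo2}
If $\D$ is BAT-LE, BAT-NR or BAT-AC wrt $\alpha$ and $T$ is in \FOtwo, then there is
a progression in \FOtwo{} within the respective size bound.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:le} and Thm.~\ref{thm:nr} introduce no variables. It remains to write
\eqref{eq:keepflip} with parameters $\vec y$ that form an initial segment of $(x,y)$.
Consider a conjunct $\forall\vec x.\,\vec y\neq\vec t\lor\chi$. By induction on the
level, we may take $\chi$ to be in \FOtwo. Exchanging $x$ and $y$ throughout $\vec t$
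and $\chi$ if necessary, we can ensure that $x$ is the first component of $\vec t$ if
it occurs there, and $y$ the second if it occurs there. The equation
$\vec y=\vec t$ then forces each variable of $\vec t$ to equal the parameter of the
same name, so its quantifier can be dropped. The conjunct becomes
$\vec y\neq\vec t\lor\forall\vec z.\,\chi$, where $\vec z$ lists those of $x,y$ that
do not occur in $\vec t$. This is in \FOtwo{} and adds only $O(1)$ to the size.
\end{proof}

\section{Universal Theories with Constants}
\label{sec:utc}

A theory is in UTC \citep{ABNS18} if its sentences are universal closures of
quantifier-free formulas whose only function symbols are constants. Entailment
between finite UTC theories reduces to unsatisfiability in the decidable class of
\citet{BS28}.

\begin{theorem}
\label{thm:utc}
If $\D$ is BAT-LE, BAT-NR or BAT-AC wrt $\alpha$ and $T$ is in UTC, then there is a
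finite progression in UTC within the respective size bound.
\end{theorem}

\begin{proof}
In each case, $\Theta$ is built from quantifier-free formulas by $\land$, $\lor$ and
$\forall$. For BAT-AC this is because every $\phi$ is quantifier-free and $\Keep_F$
enters \eqref{eq:keepflip} only as a disjunct. Lemma~\ref{lem:le} preserves this
shape. Now rename the bound variables apart and move all quantifiers to the front.
\end{proof}

\section{Related Work and Discussion}
\label{sec:related}

The size bounds and closure theorems above are those of \citet{CL26}, who state the
bounds for a fixed vocabulary. FO definability for acyclic theories is due to
\citet{LC24}. Our contribution is the proof of Thm.~\ref{thm:ac}. Its factor $2^d$
has the same origin as in the earlier proof, namely the two effect conditions of each
fluent. What it removes is the successive elimination of predicates, together with
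the normal forms and size estimates needed to sustain it. We claim no new idea for
the other parts. Lemma~\ref{lem:le} is a variant of the construction of \citet{LL09},
and the proof of Thm.~\ref{thm:nr} puts the graph argument of \citet{CL26} in closed
form. The reuse of variables in Thm.~\ref{thm:fo2} and the prenexing in
Thm.~\ref{thm:utc} also follow \citet{CL26}.

Formulas \eqref{eq:effect} and \eqref{eq:frame} are the effect axioms and explanation
closure axioms from which \citet{Reiter91} derived SSAs. Equivalent clauses appear in
Proposition~6 of \citet{CL26}, where the last two serve as a lower and an upper bound
on $P_F$. We read both as conditions triggered by a change. Once all other symbols are
interpreted, the rule instances are Horn clauses in the atoms $\neg\Same_F$. Our
argument can thus be seen as a Horn renaming \citep{Lewis78}, dictated by the new
state, followed by the least-model construction of \citet{EK76}. Removing an SO
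quantifier by means of an extremal witness goes back to \citet{Ackermann35}, and
witnesses for elimination are studied in general by \citet{Wernhard17} and
\citet{AHS25}.

Like the theorems they reprove, our results concern a single action. The progressed KB
need not satisfy Def.~\ref{def:ac} again. \citet{LC25} give classes in which
progression can be iterated, and it would be interesting to know whether the
least-change witness helps to bound the size there.

\end{document}
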